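\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\tcbset{boxrule=0pt,sharp corners,colframe=white,left=1mm,right=1mm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bd}{{\bm d}}
\newcommand{\bx}{{\bm x}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Law}{Law}

\title{Rigidity of the prior predictive distribution\\ of deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
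\maketitle

\begin{abstract}
The prior predictive distribution of a finite ReLU network with Gaussian weights is known exactly at one input. The formula is symmetric in the layer widths, and for linear networks this symmetry holds for the entire random function. We show that ReLU networks are rigid once a second input is added. If no layer has width one, the joint law of a scalar output at any two inputs forming an acute angle determines the depth, the ordered sequence of widths and the overall weight scale. With two or more outputs, the laws of different architectures are even linearly independent, and remain so under arbitrary hyperpriors on the scale. Thus no architecture can be imitated by a finite mixture of others. The main tool is an explicit asymptotic formula for the joint density at two inputs, valid at every depth and all finite widths of at least two. In the tails this density equals that of the linear network times one factor per layer, evaluated along the geodesic from the Gram matrix of the inputs to that of the outputs. We also show that the posterior mean after a single observation reveals the layers one at a time, and we derive a rule for ordering widths by their marginal likelihood.
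\end{abstract}

\section{Introduction}
As the layers of a Gaussian neural network become wide, its prior over functions tends to a Gaussian process \citep{neal,lee,matthews}. The limit keeps no record of the widths. At finite width, \citet{noci} and \citet{zv} computed the prior predictive density of a deep ReLU network at one input as a mixture of Meijer-G functions. The aim of \citet{noci} was to understand how the architecture shapes the prior, so that priors can be designed by choosing an architecture. They left the case of several inputs open.

Their formula has a striking feature: it is unchanged when the hidden layers are permuted. The widths $(1000,100,10)$ and $(10,100,1000)$ give exactly the same distribution. For linear networks this is a true redundancy, which no number of inputs can resolve \citep{ipsen}. It raises a basic question for prior design. \emph{When do two ReLU architectures, or two hyperpriors over architectures, define the same prior over functions?}

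To answer it, we need information about several inputs that is exact in the widths. The one-input calculation works because each layer multiplies the norm by an independent factor. With two inputs, the layers are coupled through a random angle and the product structure is lost. We find that it returns in the tails of the distribution, in a form that remembers the position of each layer.

\paragraph{Contributions}
Fix any two inputs that form an acute angle.
\begin{itemize}
\item For networks with at least two outputs, we compute the tail of the joint density at these inputs, including its constant, at every depth and all widths $\ge2$ (Thm.~\ref{thm:relu}).
\item For the same networks, we prove that different architectures have linearly independent priors, even when each carries an arbitrary hyperprior on its weight scale (Thm.~\ref{thm:indep}).
\item For any number of outputs and any widths, we classify the pairs of networks with the same prior. The only redundancies are moving variance between layers and permuting the layers that follow a layer of width one. Priors that agree at the two inputs agree as stochastic processes (Thm.~\ref{thm:class}).
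\item We show that the $l$-th width enters the posterior mean at its own order of magnitude (Thm.~\ref{thm:mean}), and we identify the best ordering of widths for two nearby inputs with large labels (Cor.~\ref{cor:design}).
\end{itemize}

Section~\ref{sec:back} sets up the notation and the special function that we need. Section~\ref{sec:prior} derives the joint density, first for linear and then for ReLU networks. Section~\ref{sec:insights} contains the rigidity theorems, and Section~\ref{sec:design} turns to prior design. Complete proofs are in the Appendix.

\section{Related Work}
The closest works are \citet{noci} and \citet{zv}, which give the exact law at one input. The heavy tails of that law were studied earlier by \citet{vlad}. For linear networks, exact results with many inputs are available \citep{hz,bassetti}. The geodesic that appears below is the interpolation between input and output kernels that \citet{aitchison} found for deep linear networks.

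For ReLU networks with several inputs, the analytic descriptions known to us assume large width. They include expansions in the inverse width \citep{yaida,ryh,no}, joint limits of depth and width \citep{lnr,ln}, large deviations in the width \citep{ptz}, and kernel renormalization \citep{ls,baglioni}. \citet{no} note the lack of an exact formula beyond one input. Perturbative corrections already depend on the order of the layers, but a truncated expansion does not decide whether two given finite networks have the same prior. In our results the widths are fixed and may be as small as two.

A different line of work recovers a network from the function that it computes \citep{fefferman,rk,pl}. It uses the function on a continuum of inputs or many adaptive queries, under assumptions on the weights or the architecture. Here we see only a distribution at two inputs fixed in advance.

Separating the components of a mixture by their asymptotics goes back to \citet{teicher}, and the link between identifiability and linear independence is due to \citet{ys}. In our problem, permuted architectures have tails of exactly the same order, so they must be separated by the dependence of the constant on the direction. Thm.~\ref{thm:mean} is modelled on the local Borg--Marchenko theorem \citep{gs}, where the order to which two Weyl functions agree tells how far two potentials coincide.

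\section{Background}\label{sec:back}
\subsection{Fully Connected Neural Network}
We fix an input dimension $d_0\ge2$ and an output dimension $k$. An \emph{architecture} is a list $\bd=(d_1,\dots,d_n)$ of hidden widths, with $n\ge1$. Its depth is $L=n+1$, and we set $d_L=k$. Writing $y_+=\max(y,0)$ entrywise, the network is
\[
\bm g^{(0)}(\bx)=\bx,\qquad \bm f^{(l)}(\bx)=\bm W^{(l)\top}\bm g^{(l-1)}(\bx),\qquad \bm g^{(l)}(\bx)=\bm f^{(l)}(\bx)_+ ,
\]
with independent weights $W^{(l)}_{ij}\sim\mathcal N(0,\sigma_l^2)$. As in \citet{noci}, there are no biases. By homogeneity, the output $\bm f^{(L)}$ has the law of $\sigma f_\bd$, where $\sigma=\prod_l\sigma_l>0$ and $f_\bd$ is the network with unit variances.

Throughout, $\bx$ and $\bx'$ are two inputs at an angle $\theta\in(0,\pi/2)$. By homogeneity again, we may take them to be unit vectors. We study the random matrix
\[
F_\bd=\big(f_\bd(\bx),f_\bd(\bx')\big)\in\R^{k\times2}.
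\]
Let $K_l$ be the $2\times2$ Gram matrix of $\bm g^{(l)}(\bx)$ and $\bm g^{(l)}(\bx')$. In particular,
\[
K_0=B^\top B,\qquad B=\begin{pmatrix}1&\cos\theta\\0&\sin\theta\end{pmatrix}.
\]
The correlation of a positive definite $2\times 2$ matrix $K$ is $c(K)=K_{12}/\sqrt{K_{11}K_{22}}$. We write $\mathcal U$ for the open set of such matrices with $K_{12}>0$, and $\chi_j$ for the norm of a standard Gaussian vector in $\R^j$, with $\chi_0=0$.

\subsection{Prior Predictive Distribution at One Input}
Let $\xi_m=\|z_+\|$ for $z\sim\mathcal N(0,I_m)$. Conditioning on one layer at a time gives
\begin{equation}\label{eq:one}
f_\bd(\bx)\overset{d}{=}\xi_{d_1}\cdots\xi_{d_n}\,Z,\qquad
\E\,\xi_m^s=2^{-m}\sum_{j=1}^m\binom mj\E\chi_j^s\quad(s>0),
\end{equation}
where $Z\sim\mathcal N(0,I_k)$ and all factors are independent. This is the probabilistic form of \citet[Thm.~4.3]{noci}. It has the following converse, proved in Appendix~\ref{app:one}.

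\begin{tcolorbox}
\begin{proposition}\label{prop:one}
The vectors $\sigma f_\bd(\bx)$ and $\sigma'f_{\bd'}(\bx)$ have the same law if and only if $\sigma=\sigma'$ and $\bd'$ is a permutation of $\bd$. However, the laws belonging to different multisets of widths $\ge 2$ are linearly dependent, already for $L=3$ and $\sigma=1$.
\end{proposition}
\end{tcolorbox}

One input therefore loses the order of the layers, and it cannot identify a mixture of architectures even up to order.

\subsection{Orthant function}
For $m\ge2$ and $c\in(-1,1)$, take unit vectors $u,v\in\R^m$ with $\langle u,v\rangle=c$ and a Haar orthogonal matrix $O$. We define
\[
P_m(c)=\Pp\big(\text{all coordinates of $Ou$ and $Ov$ are positive}\big).
\]
This function is zero for $c\le0$ and positive for $c>0$. For example, $P_2(c)=\arcsin(c)/(2\pi)$ on $(0,1)$. We need three of its properties, which are proved in Appendix~\ref{app:orthant}.

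\begin{tcolorbox}
\begin{lemma}\label{lem:orthant}
\begin{enumerate}
\item[(i)] $P_m$ is real analytic on $(0,1)$.
\item[(ii)] Let $A_2,\dots,A_M$ be real analytic near $0$. If $\sum_{m=2}^M A_m(c)P_m(c)=0$ for all small $c>0$, then every $A_m$ vanishes near $0$.
\item[(iii)] $P_m(\cos\varphi)=2^{-m}\big(1-m\varphi/\pi+o(\varphi)\big)$ as $\varphi\downarrow0$.
\end{enumerate}
\end{lemma}
\end{tcolorbox}

Property (ii) holds because each width has its own singularity at $c=0$: the first pole of the Mellin transform of $P_m$ has order exactly $m-1$.

\section{Predictive Priors at Two Inputs}\label{sec:prior}
In this section $k\ge2$ and all hidden widths are at least two. If $G\in\R^{m\times2}$ has independent rows with law $\mathcal N(0,\varepsilon^2K)$, its density depends only on $S=G^\top G$ and equals
\[
\gamma_{m,\varepsilon}(K,S)=(2\pi\varepsilon^2)^{-m}\det(K)^{-m/2}\exp\Big(-\frac{\tr(K^{-1}S)}{2\varepsilon^2}\Big).
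\]
If some $K_l$ is singular, then by homogeneity so are all later ones, and $F_\bd$ has rank at most one. On matrices of rank two, the law of $F_\bd$ therefore has the density
\[
p_\bd(F)=\E\big[\gamma_{k,1}(K_n,F^\top F)\,;\ K_1,\dots,K_n\succ0\big].
\]
This is the marginal likelihood of a noiseless data set with two points.

\paragraph{Linear Networks:}
Let $p^{\mathrm{lin}}_\bd$ be the same density for the network without non-linearities. For $F$ of rank two, write the eigenvalues of $K_0^{-1}F^\top F$ as $a^L$ and $b^L$ with $a,b>0$, and put
\begin{equation}\label{eq:Q}
Q_\bd(F)=\frac{(2\pi)^{n/2-k}}{L\,\sin^k\theta\,\prod_{l=1}^n(d_l-2)!}\cdot
\frac{(ab)^{\frac12\sum_{l=1}^n(d_l-k-1)}}{\big(\sum_{j=0}^na^jb^{n-j}\big)^{1/2}}\;e^{-L(a+b)/2}.
\end{equation}

\begin{tcolorbox}
\begin{proposition}\label{prop:lin}
For every $Y\in\R^{k\times2}$ of rank two, $p^{\mathrm{lin}}_\bd(tY)/Q_\bd(tY)\to1$ as $t\to\infty$.
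\end{proposition}
\end{tcolorbox}

This is a direct application of Laplace's method (Appendix~\ref{app:lin}). Note that $Q_\bd$ is symmetric in the widths. The integral concentrates where $K_l$ is proportional to $\Gamma_Y(l/L)$, where
\[
\Gamma_Y(\tau)=B^\top\big(B^{-\top}Y^\top YB^{-1}\big)^{\tau}B,\qquad 0\le\tau\le1,
\]
is the geodesic from $K_0$ to $Y^\top Y$ in the cone of positive definite matrices.

\paragraph{ReLU Networks:}
Let $\lambda_m$ be the image of Lebesgue measure on $\R^{m\times2}$ under $G\mapsto G^\top G$. By the formula for the Wishart density \citep[Thm.~3.2.1]{muirhead},
\begin{equation}\label{eq:lambda}
\lambda_m(dS)=\frac{(2\pi)^m}{4\pi(m-2)!}\det(S)^{(m-3)/2}\,dS_{11}\,dS_{12}\,dS_{22}.
\end{equation}
A linear layer of weight variance $\varepsilon^2$ has the transition kernel $\gamma_{m,\varepsilon}(K,S)\lambda_m(dS)$. The next lemma says that a ReLU layer multiplies this kernel by the orthant function, up to a boundary term.

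\begin{tcolorbox}
\begin{lemma}\label{lem:layer}
For each $m\ge2$ there is a measure $\nu_m$ on positive definite $2\times2$ matrices with the following properties. It gives no mass to $\{S_{12}<0\}$, it has a locally bounded density on $\mathcal U$, and $\nu_m(\|S\|\le R)\le C_mR^m$ for $R\ge1$.

Moreover, let $K\succ0$ with $K_{12}\ge0$, let $Z\in\R^{m\times2}$ have independent rows with law $\mathcal N(0,\varepsilon^2K)$, and set $\delta=2\varepsilon\|K\|^{1/2}$. Then, as measures on positive definite matrices,
\[
0\ \le\ \Pp(Z_+^\top Z_+\in dS)-\gamma_{m,\varepsilon}(K,S)\,P_m(c(S))\,\lambda_m(dS)\ \le\ (\delta+\delta^{2m})\,\gamma_{m,\varepsilon}(K,S)\,\nu_m(dS).
\]
\end{lemma}
\end{tcolorbox}

The boundary term carries the same exponential factor as the main term. For two positively correlated inputs, switching a unit off is therefore never a cheaper way to reach a given Gram matrix. Large outputs correspond to small $\varepsilon$, and we obtain the following.

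\begin{tcolorbox}
\begin{theorem}\label{thm:relu}
Let $Y\in\R^{k\times2}$ have rank two, and suppose that $c_l=c(\Gamma_Y(l/L))$ is non-zero for $l=1,\dots,n$. Then
\[
\lim_{t\to\infty}\frac{p_\bd(tY)}{Q_\bd(tY)}=\Psi_\bd(Y):=\prod_{l=1}^{n}P_{d_l}(c_l).
\]
\end{theorem}
\end{tcolorbox}

The proofs are in Appendices~\ref{app:layer} and~\ref{app:relu}. The limit is positive exactly when all $c_l$ are positive. As in~\eqref{eq:one}, there is one factor per layer. Now, however, the factor of layer $l$ is evaluated at a point that depends on $l$.

\section{Analytic Insights into the Role of the Architecture}\label{sec:insights}
\subsection{No Architecture Is a Mixture of Others}

\begin{tcolorbox}
\begin{theorem}\label{thm:indep}
Let $k\ge2$, and let $\mathcal D$ be a finite set of architectures, of arbitrary depths, whose hidden widths are all at least two. Let $\mu_\bd$, $\bd\in\mathcal D$, be finite signed measures on $(0,\infty)$. If
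\[
\sum_{\bd\in\mathcal D}\int\Law(\sigma F_\bd)\,\mu_\bd(d\sigma)=0,
\]
then $\mu_\bd=0$ for every $\bd\in\mathcal D$.
\end{theorem}
\end{tcolorbox}

In particular, consider a hierarchical prior that draws one of finitely many such architectures, then the layer variances from any distribution, and then the weights. Applying the theorem to the difference of two such priors shows that the predictive law at $\bx,\bx'$ determines the whole joint law of $(\bd,\sigma)$. By Proposition~\ref{prop:one}, two is the smallest number of inputs for which this is possible.

The proof (Appendix~\ref{app:indep}) rotates the endpoint of the geodesic around $K_0$. This leaves $Q_\bd$ unchanged, while the correlations $c_n,c_{n-1},\dots,c_1$ reach zero one after another. When $c_n$ reaches zero, the other factors are still analytic, so Lemma~\ref{lem:orthant}(ii) splits any linear relation according to the last width. Analytic continuation carries each piece to the zero of $c_{n-1}$, and the argument repeats.

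\subsection{The Posterior Mean Reveals the Layers in Order}
We now take a scalar output and allow all widths $\ge1$. After one noiseless observation $f_\bd(\bx)=y$, the Bayesian prediction at $\bx'$ is $\hat f(y)=\E[f_\bd(\bx')\mid f_\bd(\bx)=y]$. For $s>1$, define
\[
R_\bd(s)=\frac{\E\big[f_\bd(\bx')\,\sgn(f_\bd(\bx))\,|f_\bd(\bx)|^{s-1}\big]}{\E|f_\bd(\bx)|^s}.
\]
This is the mean of $\hat f(y)/y$ when the prior law of $y$ is weighted by $|y|^s$. It is constant in $s$ for every centered Gaussian process, and for every scale mixture of one. Put
\[
\kappa(m)=\E\chi_{m-1}^3=2^{3/2}\,\frac{\Gamma(\frac m2+1)}{\Gamma(\frac{m-1}2)},
\]
which is strictly increasing in $m$, with $\kappa(1)=0$.

\begin{tcolorbox}
\begin{theorem}\label{thm:mean}
There is a decomposition
\[
R_\bd(s)=\cos\theta+\sum_{l=1}^n\Delta_{d_1,\dots,d_l}(s)
\]
whose $l$-th term is non-negative and depends on the architecture only through its first $l$ widths. This term is positive if none of $d_1,\dots,d_{l-1}$ equals one, and zero otherwise. Moreover,
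\[
\lim_{s\to\infty}s^{3l/2}\,\Delta_{d_1,\dots,d_l}(s)=\frac{\sin^3\theta}{3\pi\cos^2\theta}\prod_{i=1}^l\kappa(d_i).
\]
\end{theorem}
\end{tcolorbox}

The proof is in Appendix~\ref{app:mean}. For widths $\ge2$, the theorem gives a reconstruction procedure. Read $d_1$ from the term of order $s^{-3/2}$ and subtract the function $\Delta_{d_1}$. Then read $d_2$ from the term of order $s^{-3}$, and continue until nothing is left. The theorem also shows that $R_\bd$ is never constant, so the prediction is never linear in the label.

Call the \emph{head} of $\bd$ its initial segment up to and including the first width equal to one. If there is no such width, the head is all of $\bd$.

\begin{tcolorbox}
\begin{theorem}\label{thm:class}
Let $k\ge1$. For any architectures $\bd,\bd'$ and scales $\sigma,\sigma'>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\sigma F_\bd$ and $\sigma'F_{\bd'}$ have the same law;
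\item[(ii)] $\sigma=\sigma'$, the heads of $\bd$ and $\bd'$ are equal, and their remaining widths agree up to order;
\item[(iii)] $\sigma f_\bd$ and $\sigma'f_{\bd'}$ have the same law as random functions on $\R^{d_0}$.
\end{enumerate}
In particular, if $\bd$ has no layer of width one, then (i) forces $\bd'=\bd$.
\end{theorem}
\end{tcolorbox}

We prove this in Appendix~\ref{app:class}.

\section{Prior Design}\label{sec:design}
\citet{noci} showed how to set the variance and the heaviness of the tails at a single input. These choices leave the order of the widths free. By Thm.~\ref{thm:class}, the order is a real design parameter: it changes the dependence between inputs while preserving the law at each of them. If $\bd'$ is a permutation of $\bd$, then $Q_\bd=Q_{\bd'}$. When all $c_l$ are positive, Thm.~\ref{thm:relu} thus gives the limiting Bayes factor
\[
\lim_{t\to\infty}\frac{p_\bd(tY)}{p_{\bd'}(tY)}=\prod_{l=1}^n\frac{P_{d_l}(c_l)}{P_{d'_l}(c_l)}.
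\]
As an example, take $k=2$ and $Y=\diag(1,q^L)B$ with $q>0$. The two labels form a larger angle than the two inputs if $q>1$, and a smaller one if $q<1$.

\begin{tcolorbox}
\begin{corollary}\label{cor:design}
Fix $q\ne1$ and a multiset of widths $\ge2$. For every sufficiently small $\theta$, and then every sufficiently large $t$, exactly one ordering $\bd$ maximizes $p_\bd(tY)$. It is the non-increasing ordering if $q>1$, and the non-decreasing one if $q<1$.
\end{corollary}
\end{tcolorbox}

\begin{proof}
Here $\Gamma_Y(l/L)=B^\top\diag(1,q^{2l})B$, so $c_l=\cos\varphi_l$ with $\tan\varphi_l=q^l\tan\theta$. Lemma~\ref{lem:orthant}(iii) gives
\[
\log\Psi_\bd(Y)=-\log2\sum_{l=1}^nd_l-\frac\theta\pi\sum_{l=1}^nd_lq^l+o(\theta).
\]
Now apply the rearrangement inequality and Thm.~\ref{thm:relu}.
\end{proof}

In this regime, the marginal likelihood favors a narrowing network when similar inputs must be pulled apart, and a widening one when they must be merged.

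\section{Discussion}
The symmetry of the Meijer-G formula belongs to the single input. A second input distinguishes all ReLU architectures with widths $\ge2$, and with two outputs it distinguishes all their finite mixtures. The information can be read from the tails, which is where these priors differ most from a Gaussian process.

Our results have several limits. Thm.~\ref{thm:relu} describes the tail of the density and gives no closed form in the bulk. The rigidity theorems concern exact laws and do not bound the number of samples needed to tell two architectures apart. We have not treated pairs at right or obtuse angles, mixtures with a scalar output, or mixtures of infinitely many architectures. Finally, Lemma~\ref{lem:layer} uses the fact that the inverse of a $2\times2$ covariance matrix with non-negative entries has a non-positive off-diagonal entry. This fails for three inputs, where switching units off can lower the cost. A tail formula for more inputs will have to account for such paths.

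\newpage
\appendix
\part*{Appendix}

\section{Properties of the orthant function}\label{app:orthant}
Write $\Pi(G)=G^\top G$ for $G\in\R^{m\times2}$, and let $\odot$ be the entrywise product. We first show that a Gram matrix in $\mathcal U$ can be moved in any direction without moving the zero entries of $G$.

\begin{lemma}\label{lem:sub}
If $\Pi(G)\in\mathcal U$, the linear map $w\mapsto d\Pi_G(G\odot w)$ from $\R^{m\times2}$ to the symmetric $2\times2$ matrices is onto.
\end{lemma}
\begin{proof}
Let the symmetric matrix $\Lambda$ be orthogonal to the image. Then $(G\Lambda)_{ji}=0$ whenever $G_{ji}\ne0$. Since $\Pi(G)_{12}\neq0$, some row $(g_1,g_2)$ of $G$ has two non-zero entries, and this row lies in the kernel of $\Lambda$. Hence $\Lambda=\eta\,vv^\top$ for some $\eta\in\R$, where $v=(g_2,-g_1)^\top$. Both entries of $v$ are non-zero. So if $\eta\ne0$, every non-zero row of $G$ is orthogonal to $v$, which contradicts $\Pi(G)\succ0$. Thus $\Lambda=0$.
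\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orthant}]
(i) Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. On the open set $\Pi^{-1}(\mathcal U)$, let $w(G)$ be the solution of $d\Pi_G(G\odot w)=J$ with the least norm. By Lemma~\ref{lem:sub} it is real analytic in $G$. Along the flow $\dot G=G\odot w(G)$, every entry keeps its sign and $\Pi(G)$ moves with velocity $J$. Since $\Pi$ is proper, the flow for time $u$ maps $\Pi^{-1}(I+cJ)$ onto $\Pi^{-1}(I+(c+u)J)$ whenever $c,c+u\in(0,1)$.

Identify $\Pi^{-1}(I+cJ)$ with the compact manifold $\mathcal V$ of orthonormal $2$-frames in $\R^m$, through $G=O(I+cJ)^{1/2}$. Then $P_m(c)$ is the Haar measure of the set $\mathcal V_c$ of frames for which all entries of $G$ are positive. For fixed $c$, the flow becomes a family of diffeomorphisms $\Phi_u$ of $\mathcal V$, real analytic in $(u,O)$, with $\Phi_0=\mathrm{id}$ and $\Phi_u(\mathcal V_c)=\mathcal V_{c+u}$. Therefore
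\[
P_m(c+u)=\int_{\mathcal V_c}\operatorname{Jac}\Phi_u(O)\,dO.
\]
The Jacobian is jointly analytic and $\mathcal V$ is compact, so its Taylor series in $u$ converges uniformly in $O$ for small $|u|$. Integrating term by term proves (i).

(ii) Let $g,g'$ be independent standard Gaussian vectors in $\R^m$, conditioned to have positive coordinates. Their cosine is independent of their norms. By rotational invariance, its density $h_m(c)$ is a positive constant times $(1-c^2)^{(m-3)/2}P_m(c)$. It therefore suffices to prove (ii) with $h_m$ in place of $P_m$.

In polar coordinates, for $u>1$,
\[
\phi(u):=\E e^{-ug_1g_1'}=\frac2\pi\int_0^{\pi/2}\frac{d\alpha}{1+u\sin2\alpha}=\frac2\pi\,\frac{\operatorname{arccosh}u}{\sqrt{u^2-1}}.
\]
It follows that, for $u\ge2$, there is a convergent expansion
\[
\phi(u)^m=\sum_{i=0}^m\sum_{j\ge0}a_{ij}\,u^{-m-2j}(\log u)^i,\qquad a_{m0}=(2/\pi)^m.
\]
For $0<\Re z<m$ we have $\E\langle g,g'\rangle^{-z}=\Gamma(z)^{-1}\int_0^\infty u^{z-1}\phi(u)^m\,du$. By the expansion, this continues meromorphically to $\Re z>0$. Its poles lie at the points $m+2j$ and have order at most $m+1$, with equality at $z=m$. The function
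\[
\E\|g\|^{-z}=2^{-z/2}\,\Gamma\big(\tfrac{m-z}2\big)/\Gamma\big(\tfrac m2\big)
\]
has simple poles at exactly these points, and no zeros. Hence
\[
\int_0^1c^{-z}h_m(c)\,dc=\frac{\E\langle g,g'\rangle^{-z}}{(\E\|g\|^{-z})^2}
\]
is holomorphic for $\Re z<m$ and continues meromorphically to $\mathbb C$. All its poles have order at most $m-1$, and the pole at $z=m$ has order exactly $m-1$. Restricting the integral to $(0,c_0)$ changes it by an entire function.

Now let $A$ be analytic near $0$ and vanish there to exact order $j_0\ge0$, and take $c_0$ small. Expand $A$ to a high order $N$. The remainder contributes to $\int_0^{c_0}c^{-z}A(c)h_m(c)\,dc$ a function that is holomorphic for $\Re z<m+N$. So this integral also continues meromorphically, with poles of order at most $m-1$ and a pole of order exactly $m-1$ at $z=m+j_0$.

Suppose that $\sum_mA_mh_m=0$ on $(0,c_0)$, and take the largest $m$ with $A_m\not\equiv0$. Its term has a pole of order $m-1\ge1$, while the terms of smaller index have only poles of lower order. This is a contradiction.

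(iii) We use the counting argument of \citet{wendel}. The coordinate hyperplanes cut a uniformly random plane in $\R^m$ into $2m$ sectors. By sign symmetry, the plane meets the open positive orthant with probability $2m\,2^{-m}$. Let $\Theta$ be the angle of the intersection, with $\Theta=0$ if it is empty. Given the plane, the pair $(Ou,Ov)$ is rotated uniformly within it, so
\[
P_m(\cos\varphi)=\frac{\E(\Theta-\varphi)_+}{2\pi}.
\]
At $\varphi=0$ the right side equals $2^{-m}$, and its right derivative is $-\Pp(\Theta>0)/(2\pi)=-2^{-m}m/\pi$.
\end{proof}

\section{Proof for Linear Networks}\label{app:lin}
Fix $Y$ of rank two and put $K_L=Y^\top Y$. For a tuple $\bm K=(K_1,\dots,K_n)$ of positive definite matrices, define
\[
\En(\bm K)=\sum_{l=1}^L\tr(K_{l-1}^{-1}K_l),\qquad
I_\varepsilon(\mu;A)=\int_Ae^{-\En(\bm K)/(2\varepsilon^2)}\prod_{l=1}^L\det(K_{l-1})^{-d_l/2}\,\mu(d\bm K).
\]
We omit $A$ when it is the whole space, and we write $\lambda=\lambda_{d_1}\otimes\dots\otimes\lambda_{d_n}$. Giving every layer the variance $\varepsilon^2$, with $\varepsilon=t^{-1/L}$, divides the output by $t$. Hence
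\begin{equation}\label{eq:scale}
p_\bd^{\mathrm{lin}}(tY)=t^{-2k}(2\pi\varepsilon^2)^{-(d_1+\dots+d_L)}\,I_\varepsilon(\lambda).
\end{equation}
Call a measure $\mu$ \emph{tempered} if $\mu(\max_l\|K_l\|\le R)$ is bounded by a polynomial in $R$. The measure $\lambda$ is tempered.

\begin{lemma}\label{lem:loc}
The function $\En$ has a unique minimizer $\bm K^*$, given by $K_l^*=\Gamma_Y(l/L)$. For every neighborhood $\mathcal O$ of $\bm K^*$ and every tempered $\mu$,
\[
I_\varepsilon(\mu;\mathcal O^c)=o\big(I_\varepsilon(\lambda;\mathcal O)\big)\qquad\text{as }\varepsilon\to0.
\]
\end{lemma}
\begin{proof}
If $\En\le R$ and $R\ge1$, then $K_l\preceq RK_{l-1}$ for all $l\le L$. Thus
\begin{equation}\label{eq:coercive}
R^{-L}K_L\preceq K_l\preceq R^LK_0.
\end{equation}
The sublevel sets of $\En$ are therefore compact, and a minimizer exists. At a critical point, differentiation in $K_l$ gives $K_{l+1}=K_lK_{l-1}^{-1}K_l$. For $M_l=B^{-\top}K_lB^{-1}$ we have $M_0=I$, so $M_l=M_1^l$. Hence $M_1$ is the positive definite $L$-th root of $M_L$, which identifies $\bm K^*$.

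Let $\En^*$ be the minimum. By compactness there is $\eta>0$ with $\En\ge\En^*+2\eta$ outside $\mathcal O$. By~\eqref{eq:coercive}, the determinant factor on $\{\En\le R\}$ and the $\mu$-mass of this set grow at most polynomially in $R$. So $I_1(\mu)<\infty$, and for $\varepsilon\le1$,
\[
I_\varepsilon(\mu;\mathcal O^c)\le e^{-(\En^*+2\eta)(\varepsilon^{-2}-1)/2}\,I_1(\mu).
\]
On the other hand, integrating over the non-empty open set $\{\En<\En^*+\eta\}\subset\mathcal O$ shows that $I_\varepsilon(\lambda;\mathcal O)$ is at least a positive constant times $e^{-(\En^*+\eta)/(2\varepsilon^2)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
We return to unit variances, with $F=tY$ and $K_L=F^\top F$. By~\eqref{eq:lambda},
\[
p^{\mathrm{lin}}_\bd(F)=(2\pi)^{-k}\int e^{-\En/2}\det(K_n)^{-k/2}\prod_{l=1}^n\frac{\det(K_{l-1}^{-1}K_l)^{d_l/2}}{4\pi(d_l-2)!}\,\frac{dK_l}{\det(K_l)^{3/2}}.
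\]
Choose $V$ with $K_0=V^\top V$ and $F^\top F=V^\top D^LV$, where $D=\diag(a,b)$. Substitute
\[
K_l=V^\top D^{l/2}e^{Z_l}D^{l/2}V,\qquad Z_l=\begin{pmatrix}u_l&w_l\\w_l&v_l\end{pmatrix},\qquad Z_0=Z_L=0.
\]
The measure $dK/\det(K)^{3/2}$ is invariant under congruence, so in these coordinates it has density one at $Z_l=0$. At the origin, the remaining determinants equal $\sin^{-k}\theta\,(ab)^{\frac12\sum_{l\le n}(d_l-k)}$. Furthermore, $\En=\sum_l\tr(e^{-Z_{l-1}}D^{1/2}e^{Z_l}D^{1/2})$, whose Taylor polynomial of order two is
\[
L(a+b)+\sum_{l=1}^L\Big[\frac a2(u_l-u_{l-1})^2+\frac b2(v_l-v_{l-1})^2+(a+b)w_l^2-2\sqrt{ab}\,w_lw_{l-1}\Big].
\]
As a function of the $Z_l$, the exponent is $t^{2/L}$ times a fixed function, and Lemma~\ref{lem:loc} localizes the integral at the origin. The $n\times n$ tridiagonal matrix with diagonal $a+b$ and off-diagonal $-\sqrt{ab}$ is positive definite, with determinant $\sum_{j=0}^na^jb^{n-j}$. For $a=b=1$ this determinant is $L$. Laplace's method thus applies, and the Gaussian integrals in $u$, $v$ and $w$ equal
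\[
(4\pi/a)^{n/2}L^{-1/2},\qquad(4\pi/b)^{n/2}L^{-1/2},\qquad(2\pi)^{n/2}\Big(\sum_{j=0}^na^jb^{n-j}\Big)^{-1/2}.
\]
Multiplying all the factors gives~\eqref{eq:Q}.
\end{proof}

\section{Proofs for ReLU Networks}

\subsection{Effect of one ReLU layer: proof of Lemma~\ref{lem:layer}}\label{app:layer}
The orthant $[0,\infty)^{m\times2}$ is the disjoint union of its relatively open faces. Equip each face with the Lebesgue measure of its dimension, using a unit mass at the origin. Let $\nu_m$ be the sum of the images under $\Pi$ of these measures over all faces except the interior, restricted to positive definite matrices.

The claim on the support of $\nu_m$ is clear. The growth bound holds because $\|\Pi(G)\|\le R$ bounds every entry of $G$ by $\sqrt R$. For the density, fix a face and a compact subset of $\mathcal U$. The preimage of this subset in the closed face is compact. At each of its points, Lemma~\ref{lem:sub} shows that the restriction of $\Pi$ to the linear span of the face is a submersion. Cover the preimage by finitely many relatively compact charts in which $\Pi$ is a coordinate projection. Fubini's theorem then bounds the density of the image measure.

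On the interior of the orthant, $Z_+$ has the density $\gamma_{m,\varepsilon}(K,\Pi(G))$. Averaging over $G\mapsto OG$ shows that the image of Lebesgue measure on the interior is $P_m(c(S))\lambda_m(dS)$. This is the main term of the lemma.

For the other faces, consider one row $u\in[0,\infty)^2$ with $i\in\{1,2\}$ zero coordinates. Its preimages under the ReLU are the points $u+v$, where $v\le0$ is supported on those coordinates. The off-diagonal entry of $K^{-1}$ is non-positive and $u,v$ have disjoint supports, so $u^\top K^{-1}v\ge0$. Therefore
\[
(u+v)^\top K^{-1}(u+v)\ge u^\top K^{-1}u+\|v\|^2/\|K\|.
\]
Integrate over $v$. The density of the rectified row at $u$ is then at most the Gaussian density at $u$ times $\big(\varepsilon\sqrt{\pi\|K\|/2}\big)^i\le\delta^i$. Multiplying over the rows, the density of $Z_+$ on a face with $j\in\{1,\dots,2m\}$ zero entries is at most $\delta^j\gamma_{m,\varepsilon}(K,\Pi(G))$. Finally, $\delta^j\le\delta+\delta^{2m}$. \qed

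\subsection{Proof of Theorem~\ref{thm:relu}}\label{app:relu}
Use the scaling $\varepsilon=t^{-1/L}$ from~\eqref{eq:scale}. The matrix $K_0$ and all later Gram matrices have non-negative entries, so Lemma~\ref{lem:layer} applies to every hidden layer. It gives
\[
\frac{I_\varepsilon(\mu_0)}{I_\varepsilon(\lambda)}\le\frac{p_\bd(tY)}{p^{\mathrm{lin}}_\bd(tY)}\le\frac{I_\varepsilon(\mu_\varepsilon)}{I_\varepsilon(\lambda)},
\]
where, with $\delta_l=2\varepsilon\|K_{l-1}\|^{1/2}$,
\[
\mu_\varepsilon(d\bm K)=\prod_{l=1}^n\Big[P_{d_l}(c(K_l))\,\lambda_{d_l}(dK_l)+(\delta_l+\delta_l^{2d_l})\,\nu_{d_l}(dK_l)\Big].
\]
For $\varepsilon\le1$ we have $\mu_0\le\mu_\varepsilon\le\mu_1$, and $\mu_1$ is tempered. By Lemma~\ref{lem:loc}, restricting these integrals to a fixed neighborhood $\mathcal O$ of $\bm K^*$ changes each by $o(I_\varepsilon(\lambda))$.

If some $c_l<0$, a small $\mathcal O$ has $\mu_1$-measure zero, and the ratio tends to $0=\Psi_\bd(Y)$. Otherwise every $K_l^*$ lies in $\mathcal U$. On a small $\mathcal O$, the density of $\mu_\varepsilon$ with respect to $\lambda$ is then $\prod_lP_{d_l}(c(K_l))+O(\varepsilon)$, uniformly. Let $\varepsilon\to0$, and then shrink $\mathcal O$ using the continuity of $P_m$ on $(0,1)$. The ratio tends to $\Psi_\bd(Y)$, and Proposition~\ref{prop:lin} completes the proof. \qed

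\subsection{Proof of Theorem~\ref{thm:indep}}\label{app:indep}
\paragraph{1. Polar coordinates.}
Let
\[
S_\omega=\begin{pmatrix}\cos(\omega+\theta)&\sin(\omega+\theta)\\ \sin(\omega+\theta)&-\cos(\omega+\theta)\end{pmatrix},
\qquad\text{so that}\qquad e^{rS_\omega}=\cosh(r)\,I+\sinh(r)\,S_\omega.
\]
By the polar decomposition of $FB^{-1}$, almost every $F\in\R^{k\times2}$ can be written uniquely as $F=tY$ with $Y=Oe^{rS_\omega/2}B$. Here $t,r>0$, $\omega\in[0,2\pi)$, and $O$ has orthonormal columns. Lebesgue measure becomes $t^{2k-1}dt$ times a measure with a smooth positive density in $(r,\omega,O)$.

The density $p_\bd$ does not depend on $O$, and we write it as $p_\bd(t,r,\omega)$. The eigenvalues of $K_0^{-1}F^\top F$ are $t^2e^{\pm r}$, so $Q_\bd=Q_\bd(t,r)$ does not depend on $\omega$ either. The geodesic is $\Gamma_Y(\tau)=B^\top e^{\tau rS_\omega}B$, and its off-diagonal entry is
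\[
\cosh(\tau r)\cos\theta+\sinh(\tau r)\cos\omega.
\]
Let $L_*$ be the largest depth in $\mathcal D$, and consider any $r$ with $\tanh(r/L_*)>\cos\theta$. For $\tau\ge1/L_*$, the correlation $c_\tau(\omega)=c(\Gamma_Y(\tau))$ is analytic in $\omega$ and has a single, simple zero $\omega_\tau$ in $(0,\pi)$. It lies in $(0,1)$ before this zero and is negative after it. Since $\cos\omega_\tau=-\cos\theta/\tanh(\tau r)$ and $\cos\theta>0$, the zero $\omega_\tau$ is strictly decreasing in $\tau$. For an architecture of depth $L$ we write
\[
\Psi_\bd(\omega)=\prod_{l=1}^{L-1}P_{d_l}\big(c_{l/L}(\omega)\big).
\]

\paragraph{2. The functions $\Psi_\bd$ are linearly independent.}
Suppose that $\sum_{\bd\in\mathcal D}a_\bd\Psi_\bd=0$ almost everywhere on $(0,\pi)$, with real coefficients that are not all zero. Let $L$ be the smallest depth that carries a non-zero coefficient.

The last factor of a deeper architecture is evaluated at some $\tau\ge L/(L+1)$. It therefore vanishes on the non-empty interval $(\omega_{L/(L+1)},\omega_{(L-1)/L})$, and so the terms of depth $L$ sum to zero there. By Lemma~\ref{lem:orthant}(i), their sum is analytic on $(0,\omega_{(L-1)/L})$. Hence it vanishes on this whole interval.

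This contradicts the case $j=L-1$ of the following claim. \emph{For $1\le j\le L-1$, the products $\prod_{l\le j}P_{d_l}(c_{l/L}(\omega))$, indexed by $d_1,\dots,d_j\ge2$, are linearly independent on $(0,\omega_{j/L})$.}

We prove the claim by induction on $j$. Group a vanishing finite combination by its last width:
\[
\sum_mA_m(\omega)\,P_m\big(c_{j/L}(\omega)\big)=0.
\]
For $j=1$, the $A_m$ are constants. For $j>1$, they are combinations of products of length $j-1$. They are then analytic on $(0,\omega_{(j-1)/L})$, and this interval contains $\omega_{j/L}$. The zero $\omega_{j/L}$ is simple, so $c=c_{j/L}(\omega)$ is an analytic coordinate near it. Lemma~\ref{lem:orthant}(ii) shows that each $A_m$ vanishes near $\omega_{j/L}$. This settles $j=1$. For $j>1$, each $A_m$ vanishes on all of $(0,\omega_{(j-1)/L})$ by analyticity, and the induction hypothesis applies.

\paragraph{3. Removing the scale.}
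Put
\[
T_\bd(s,r,\omega)=\int_0^\infty t^{s+2k-1}p_\bd(t,r,\omega)\,dt.
\]
All moments of $\|F_\bd\|$ are finite. By Fubini's theorem, for almost every $(r,\omega)$ this integral converges for $s=0,1,2,\dots$. It is then holomorphic for $\Re s>0$ and continuous for $\Re s\ge0$.

Restricted to matrices of rank two, the hypothesis says that
\[
\sum_\bd\int\sigma^{-2k}p_\bd(t/\sigma,r,\omega)\,\mu_\bd(d\sigma)=0
\]
almost everywhere. Multiply by $t^{s+2k-1}$ with $s\in i\R$, and integrate in $t$. For almost every $(r,\omega)$ the integrals converge absolutely, and
\begin{equation}\label{eq:mellin}
\sum_{\bd\in\mathcal D}\hat\mu_\bd(s)\,T_\bd(s,r,\omega)=0\quad\text{for all }s\in i\R,\qquad\text{where }\hat\mu_\bd(s)=\int\sigma^s\mu_\bd(d\sigma).
\end{equation}
Fix $r$ as in Step 1 such that these statements hold for all $\omega$ in a set $\Omega\subset(0,\pi)$ of full measure. Remove from $\Omega$ the finitely many points $\omega_{l/L}$ with $1\le l<L\le L_*$. By Step 2, the vectors $(\Psi_\bd(\omega))_{\bd\in\mathcal D}$ with $\omega\in\Omega$ span $\R^{\mathcal D}$. So we can choose $|\mathcal D|$ points $\omega^{(j)}\in\Omega$ with $\det[\Psi_\bd(\omega^{(j)})]_{\bd,j}\ne0$.

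Let $N_\bd(s)=\int_1^\infty t^{s+2k-1}Q_\bd(t,r)\,dt$. This is finite for $s>0$, and it grows faster than any exponential because $Q_\bd>0$. For fixed $t_0\ge1$, the range $t\le t_0$ contributes only $O(t_0^s)$ to $T_\bd$ and to $N_\bd$. Thm.~\ref{thm:relu} therefore gives
\[
\frac{T_\bd(s,r,\omega^{(j)})}{N_\bd(s)}\longrightarrow\Psi_\bd(\omega^{(j)})\qquad\text{as }s\to+\infty.
\]
Consequently, the holomorphic function $\det[T_\bd(s,r,\omega^{(j)})]_{\bd,j}$ is not identically zero. By the Schwarz reflection principle, it cannot vanish on an interval of $i\R$. Equation~\eqref{eq:mellin} now shows that every $\hat\mu_\bd$ vanishes on a dense subset of $i\R$, and so on all of $i\R$ by continuity. Uniqueness of the Fourier transform in the variable $\log\sigma$ gives $\mu_\bd=0$. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
\paragraph{1. A tilted Markov chain.}
Write $g_l=\bm g^{(l)}(\bx)$ and $g_l'=\bm g^{(l)}(\bx')$. When $g_l\ne0$, set
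\[
\alpha_l=\frac{\langle g_l,g'_l\rangle}{\|g_l\|^2}\ge0,\qquad\beta_l=\frac{\|g_l'-\alpha_lg_l\|}{\|g_l\|}.
\]
Thus $\alpha_0=\cos\theta$ and $\beta_0=\sin\theta$. The two pre-activation vectors of layer $l$ can be represented as $\|g_{l-1}\|z$ and $\|g_{l-1}\|(\alpha_{l-1}z+\beta_{l-1}w)$. Here $z=z^{(l)}$ and $w=w^{(l)}$ are standard Gaussian vectors in $\R^{d_l}$, independent of each other and of the earlier layers. With $\rho_l=\|z_+^{(l)}\|$ we have $\|g_n\|=\rho_1\cdots\rho_n$. Applying the representation to the output layer gives
\[
R_\bd(s)=\frac{\E[\|g_n\|^s\alpha_n]}{\E\|g_n\|^s}=\E_s\alpha_n.
\]
Under the measure $\Pp_s$, all the vectors $z^{(l)},w^{(l)}$ are still independent, but the law of each $z^{(l)}$ is reweighted by $\rho_l^s$.

Let $N_l$ be the number of positive coordinates of $z^{(l)}$. Under $\Pp_s$, the probability that $N_l=j$ is proportional to $\binom{d_l}j\Gamma(\frac{j+s}2)/\Gamma(\frac j2)$ for $1\le j\le d_l$. Given $N_l=j$, the variable $\rho_l^2$ is chi-squared with $j+s$ degrees of freedom. It is independent of the direction $e$ of the positive coordinates, which is uniform on the positive part of the unit sphere in $\R^j$. As $s\to\infty$, it follows that $\Pp_s(N_l=d_l)\to1$, that $\rho_l/\sqrt s\to1$ in probability, and that every moment of $\sqrt s/\rho_l$ stays bounded.

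\paragraph{2. The decomposition.}
Abbreviate $\alpha=\alpha_{l-1}$ and $\beta=\beta_{l-1}$. Since $y_+=y+(-y)_+$,
\[
\alpha_l=\frac{\langle z_+,(\alpha z+\beta w)_+\rangle}{\rho_l^2}
=\alpha+\beta\frac{\langle z_+,w\rangle}{\rho_l^2}+\frac{\langle z_+,(-\alpha z-\beta w)_+\rangle}{\rho_l^2}.
\]
Let $\psi(u)=\E(\zeta-u)_+$ for $\zeta\sim\mathcal N(0,1)$. Averaging over $w$ gives
\[
\Delta_{d_1,\dots,d_l}(s):=\E_s[\alpha_l-\alpha_{l-1}]=\E_sV_l,\qquad
V_l=\frac\beta{\rho_l}\sum_{i=1}^{N_l}e_i\,\psi\Big(\frac{\alpha\rho_le_i}\beta\Big),
\]
with $V_l=0$ if $\beta=0$. This involves only the first $l$ layers. It is positive exactly when $\Pp_s(\beta_{l-1}>0)>0$, that is, when none of $d_1,\dots,d_{l-1}$ equals one.

\paragraph{3. The state for large $s$.}
The ReLU is $1$-Lipschitz, so $\|(\alpha z+\beta w)_+-\alpha z_+\|\le\beta\|w\|$. Taking the components parallel and orthogonal to $z_+$ gives
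\[
\max\big(|\alpha_l-\alpha_{l-1}|,\ \beta_l\big)\le\beta_{l-1}\|w^{(l)}\|/\rho_l.
\]
By independence, every moment of $s^{l/2}\beta_l$ and of $\sqrt s\,|\alpha_l-\cos\theta|$ stays bounded. In particular, $\Pp_s(\alpha_l<\frac12\cos\theta)$ decays faster than any power of $s$.

Moreover, $\min_iz_i^{(l)}\to\infty$ in probability. So with probability tending to one, all pre-activations of layer $l$ are positive at both inputs. On this event $\beta_l=\beta_{l-1}\|w_\perp\|/\rho_l$, where $w_\perp$ is the component of $w$ orthogonal to $z_+$. The norms $\|w_\perp\|$ are independent across layers, with laws $\chi_{d_l-1}$. Hence, in distribution,
\begin{equation}\label{eq:beta}
s^{l/2}\beta_l\longrightarrow\sin\theta\prod_{i=1}^l\chi_{d_i-1},
\end{equation}
with independent factors.

\paragraph{4. The limit.}
For $e$ uniform on the positive part of the unit sphere in $\R^j$, put
\[
H_j(y)=y^2\,j\,\E[e_1\psi(ye_1)].
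\]
The event $e_1>\frac12$ contributes at most $jy^2\psi(y/2)$, which is bounded and tends to zero as $y\to\infty$. For $j=1$ there is no other contribution. For $j\ge2$, the density of $e_1$ is continuous on $[0,\frac12]$, and its value at zero is $2\Gamma(\frac j2)/(\sqrt\pi\,\Gamma(\frac{j-1}2))$. Also $\int_0^\infty u\psi(u)\,du=\frac16\E\zeta_+^3=1/(3\sqrt{2\pi})$. Substituting $u=ye_1$, we find that $H_j$ is bounded and that, for every $j\ge1$,
\[
H_j(\infty):=\lim_{y\to\infty}H_j(y)=\frac{\kappa(j)}{3\pi}.
\]

We have $V_l\le d_l\psi(0)\beta/\rho_l$. By the Cauchy--Schwarz inequality and Step 3, the event $\alpha<\frac12\cos\theta$ contributes $o(s^{-3l/2})$ to $\E_sV_l$. On the complementary event, the average of $s^{3l/2}V_l$ over $e$ equals
\[
\frac{(s^{(l-1)/2}\beta)^3}{\alpha^2}\Big(\frac{\sqrt s}{\rho_l}\Big)^3H_{N_l}\Big(\frac{\alpha\rho_l}\beta\Big).
\]
Restricted to that event, this variable is bounded in $L^2$. Since $\alpha\rho_l/\beta\to\infty$ in probability, \eqref{eq:beta} shows that it converges in distribution to
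\[
\frac{\sin^3\theta}{\cos^2\theta}\cdot\frac{\kappa(d_l)}{3\pi}\prod_{i<l}\chi_{d_i-1}^3.
\]
The expectations therefore converge, which gives the stated limit. \qed

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}
Sufficiency follows from~\eqref{eq:one}. For necessity, we may look at one output coordinate. By~\eqref{eq:one} and Stirling's formula,
\[
\log\E|\sigma f_\bd(\bx)|^s=\tfrac L2(s\log s-s)+s\log\sigma+O(\log s).
\]
So the law determines $L$ and $\sigma$.

Since $\E\chi_{j+2}^s=(1+s/j)\,\E\chi_j^s$, separating odd and even $j$ in~\eqref{eq:one} gives
\[
\frac{\E\xi_m^s}{\E\chi_1^s}=u_m(s)+v_m(s)X(s),\qquad X(s)=\frac{\E\chi_2^s}{\E\chi_1^s}=\frac{\sqrt\pi\,\Gamma(1+\frac s2)}{\Gamma(\frac{1+s}2)}.
\]
Here $u_m$ and $v_m$ are polynomials of degree at most $m/2$, with $u_m(0)=\frac12$ and $v_m(0)=\frac12-2^{-m}$. The function $X$ has infinitely many poles, so it is transcendental over $\mathbb C(s)$. The law thus determines $\prod_l(u_{d_l}+v_{d_l}X)$ as a polynomial in $X$ over $\mathbb C(s)$. By unique factorization, and since $n$ is known, it determines the multiset of ratios $v_{d_l}/u_{d_l}$. Their values at $s=0$ are $1-2^{1-d_l}$, which give the multiset of widths.

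Finally, take $L=3$, $\sigma=1$ and widths in $\{2,\dots,m\}$. There are $m(m-1)/2$ such multisets. The Mellin transforms of $\xi_{d_1}\xi_{d_2}$ lie in the span of the $3(m+1)$ functions $s^iX^j(\E\chi_1^s)^2$ with $0\le i\le m$ and $0\le j\le2$. Allowing one more dimension for the atom at zero, the laws span a space of dimension at most $3m+4$. They are therefore linearly dependent for large $m$. \qed

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}
Clearly (iii) implies (i).

Assume (i), and restrict attention to the first output coordinate. Proposition~\ref{prop:one} shows that $\sigma=\sigma'$ and that $\bd'$ is a permutation of $\bd$. We also have $R_\bd=R_{\bd'}$. Suppose that the heads differ, and let $l$ be the first index with $d_l\ne d_l'$. Then none of $d_1,\dots,d_{l-1}$ equals one. In Thm.~\ref{thm:mean}, the first $l-1$ terms of $R_\bd$ and $R_{\bd'}$ cancel exactly, and the terms after the $l$-th are $O(s^{-3(l+1)/2})$. Thus
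\[
\lim_{s\to\infty}s^{3l/2}\big(R_\bd(s)-R_{\bd'}(s)\big)=\frac{\sin^3\theta}{3\pi\cos^2\theta}\,\big(\kappa(d_l)-\kappa(d'_l)\big)\prod_{i<l}\kappa(d_i)\ne0.
\]
This contradiction proves (ii).

Assume (ii). If no width equals one, the two networks are the same. Otherwise, let $j$ be the first index with $d_j=1$. Then $g^{(j)}$ is a non-negative scalar function. By homogeneity, $f_\bd=g^{(j)}v$, where $v$ is the output of the remaining layers at the scalar input $1$. The vector $v$ is independent of $g^{(j)}$. The representation~\eqref{eq:one} holds in any input dimension, so the law of $v$ does not depend on the order of the remaining widths. This proves (iii). \qed

\end{document}
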